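\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\lpbox}[1]{\begin{center}\fbox{\begin{minipage}{0.86\textwidth}\small #1\end{minipage}}\end{center}}

\begin{document}
\title{Data for Data: A Threshold of $\ln n$ for Welfare Maximization with Exact Balance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Threshold of $\ln n$ for Balanced Data Exchange}
\institute{}
\maketitle

\begin{abstract}
Organizations that train machine learning models can improve them by sharing data, but few are willing to give more than they get. In the data exchange problem of Bhaskara et al., each of $n$ agents is assigned a lottery over sets of other agents' data. The goal is to maximize the total utility while every agent receives, in expectation, as much utility as she provides. For submodular utilities whose credit is divided by the Shapley value, they gave an $O(\log n)$-approximation that is balanced up to an additive error, and they left open whether a constant factor is possible. We show that the approximation threshold is $\ln n$. Building on the ellipsoid framework of Tang and Yuan for group-fair lotteries, we compute an exactly balanced exchange within a factor $\ln n+\ln\ln n+O(1)$ of the optimum. We also prove that a factor $(1-\epsilon)\ln n$ is NP-hard to achieve, even for explicit coverage utilities with Shapley shares. The algorithm extends to some non-submodular utilities, and the hardness proof shows that the known guarantee of revenue-ordered assortments is optimal for every fixed list of prices.
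\end{abstract}

\section{Introduction}
The quality of a learned model depends on the data behind it, and useful data is often held by someone else. Hospitals, transport operators and research groups all stand to gain from each other's records, yet selling those records may be impractical or forbidden. An alternative is to pay for data with data. Such an exchange attracts participants only if none of them subsidizes the others.

Bhaskara, Gollapudi, Im, Kollias, Munagala and Sankar \cite{bhaskara} formalized this requirement. Each of $n$ agents has a utility $u_i(S)$ for receiving the data of a set $S$ of other agents. A sharing rule, most prominently the Shapley value, divides the credit for $u_i(S)$ among the members of $S$. An exchange assigns every agent a distribution over sets. It is \emph{balanced} if each agent's expected utility equals the expected credit that she earns. The problem, stated formally as \textbf{P.0} below, is to find a balanced exchange of maximum total utility. They proved that it is NP-hard. For submodular utilities and cross-monotone sharing rules, which include the Shapley value, they gave an $O(\log n)$-approximation that violates balance by a small additive amount. They left open whether Shapley sharing admits a constant-factor approximation.

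We approach this question through the work of Tang and Yuan \cite{tang} on lotteries with group fairness constraints. They run the ellipsoid method on a dual program with an inexact separation oracle. The constraints that the oracle finds yield a small primal program, and a point that the oracle accepts is rescaled into a feasible dual solution. For parity constraints between groups, the inexactness then costs objective value and nothing in feasibility. Balance is a constraint of the same kind, and an agent's credit behaves like a market share in their assortment application. Our results are as follows.

\begin{itemize}
\item We give a polynomial-time algorithm that returns an \emph{exactly} balanced exchange with approximation ratio $\ln n+\ln(1+\ln n)+2$ (Theorem \ref{thm:alg}). Its oracle tests only the prefixes of one ordering of the agents. The known guarantee for such sets degrades with the spread of the dual variables, which is unbounded here. We therefore replace the rescaling step of \cite{tang} by a rounding step that compresses the dual variables into an interval of length $n$.
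\item We prove that a ratio of $(1-\epsilon)\ln n$ is NP-hard to achieve, even for coverage utilities with Shapley shares and even if a small imbalance is allowed (Theorem \ref{thm:hard}). This answers the question of \cite{bhaskara} in the negative and shows that our leading constant is optimal.
\item We apply the algorithm to utilities that are not submodular. We apply the hardness construction to assortment planning, where it determines the approximation threshold for every fixed list of prices.
\item We treat two other notions of balance. Tolerances on the imbalance leave our ratio essentially unchanged. If every \emph{pair} of agents must be in balance, a ratio of $2+\epsilon$ is achievable.
\end{itemize}

\paragraph{Additional Related Work.} The algorithm of \cite{bhaskara} uses multiplicative weights, with an approximation algorithm for the subproblem that we call \textsc{ShareMax}. Later papers on data exchange \cite{akrami,song} concentrate on the existence and computation of stable outcomes in related models. We know of no earlier super-constant hardness for Shapley sharing. The use of approximate separation in the ellipsoid method predates \cite{tang}; see \cite{carr,jain}.

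Our prefix sets are the revenue-ordered assortments of \cite{talluri}. Their guarantee, logarithmic in the ratio of the extreme prices, was proved for general choice models by Aouad et al.\ \cite{aouad} and by Berbeglia and Joret \cite{berbeglia}. The integration over thresholds in Lemma \ref{lem:round} follows those analyses. Aouad et al.\ also proved hardness within $\log^{1-\epsilon}$ of the price ratio, by letting cheap products divert customers from expensive ones. We borrow that mechanism. Their prices are exponentially large and their customers have strict rankings, whereas we need polynomially bounded prices and symmetric sharing. Our use of disagreement in label cover follows the hardness proofs for set cover \cite{feige,moshkovitz}.

\section{Preliminaries and Problem Statement}
Let $X$ be a set of $n\ge2$ agents. Agent $i$ has a monotone utility function $u_i:2^{X\setminus\{i\}}\to\mathbb{R}_{\ge0}$ with $u_i(\emptyset)=0$. A \emph{sharing rule} specifies numbers $h_{ij}(S)\ge0$ such that $h_{ij}(S)=0$ for $j\notin S$ and $\sum_j h_{ij}(S)=u_i(S)$. Under \emph{Shapley sharing}, $h_{ij}(S)$ is the expected marginal contribution of $j$ to $u_i$ when the members of $S$ arrive in uniformly random order.

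A \emph{coverage} function is given by a list of weighted elements, each with a set of agents that cover it. Its value on $S$ is the total weight covered by $S$. Such a function is submodular, and Shapley sharing splits the weight of each element equally among the members of $S$ that cover it.

For $\kappa\ge1$, we call a sharing rule \emph{$\kappa$-bounded} if
\begin{equation}\label{eq:bounded}
\sum_{j\in T}h_{ij}(S)\le\kappa\, u_i(T)\qquad\text{for all $i$ and all }S,T\subseteq X\setminus\{i\}.
\end{equation}
A rule is \emph{cross-monotone} if $h_{ij}(S)\le h_{ij}(S')$ whenever $j\in S'\subseteq S$. Shapley sharing of a submodular function has this property. Every cross-monotone rule is $1$-bounded, because the left side of (\ref{eq:bounded}) is then at most $\sum_j h_{ij}(S\cap T)=u_i(S\cap T)\le u_i(T)$.

Let $x_{iS}$ be the probability that agent $i$ receives the set $S$. We write $F_{ij}(x)=\sum_S x_{iS}h_{ij}(S)$ for the utility that flows from $j$ to $i$. The \emph{welfare} of $x$ and the \emph{imbalance} of agent $i$ are
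\[
W(x)=\sum_{i,S}x_{iS}u_i(S)=\sum_{i,j}F_{ij}(x),\qquad d_i(x)=\sum_jF_{ij}(x)-\sum_jF_{ji}(x).
\]
The data exchange problem is the following linear program, whose optimal value we denote by $OPT$.

\lpbox{\textbf{P.0}\quad $\max_{x\ge0} W(x)$\\
\textbf{subject to:}
\[\begin{cases}
d_i(x)=0, & \forall i\in X,\\
\sum_S x_{iS}\le1, & \forall i\in X.
\end{cases}\]}

The values $u_i(S)$ and $h_{ij}(S)$ are supplied by an oracle as rationals of at most $\varphi$ bits. Polynomial time means polynomial in $n$, $\varphi$ and the encoding length of any other parameters, such as $\kappa$. A solution is output as a list of its nonzero variables. We will use the following identity, valid for every $x$ and every $z\in\mathbb{R}^X$:
\begin{equation}\label{eq:identity}
\sum_{i,j}(1+z_i-z_j)F_{ij}(x)=W(x)+\sum_i z_i\,d_i(x).
\end{equation}

\section{Approximation Algorithm for \textbf{P.0}}\label{sec:alg}
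Attaching a multiplier $z_i$ to each balance constraint leaves one subproblem per agent.

\begin{definition}[ShareMax]
For $i\in X$ and $z\in\mathbb{R}^X$, the problem \textsc{ShareMax}$(i,z)$ is to maximize $\sum_j(1+z_i-z_j)h_{ij}(S)$ over $S\subseteq X\setminus\{i\}$. Its \emph{prefix sets} are
\[T_i(\tau)=\{j\ne i: 1+z_i-z_j\ge\tau\},\qquad \tau\in\mathbb{R}.\]
\end{definition}

Each agent has at most $n$ prefix sets, including $\emptyset$, and they are found by sorting $z$. Our algorithm tries no other sets.

\begin{theorem}\label{thm:alg}
Let $\Gamma_n=\ln n+\ln(1+\ln n)+2$. For every $\kappa$-bounded sharing rule, a deterministic polynomial-time algorithm finds a feasible solution of \textbf{P.0} with welfare at least $OPT/(\kappa\Gamma_n)$. In particular, the ratio is $\Gamma_n$ for submodular utilities with Shapley sharing.
\end{theorem}

The rest of this section proves the theorem. We work with the dual program.

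\lpbox{\textbf{Dual of P.0}\quad $\min_{z\in\mathbb{R}^X,\,w\in\mathbb{R}^X_{\ge0}}\ \sum_i w_i$\\
\textbf{subject to:}
\[w_i\ge\sum_j(1+z_i-z_j)h_{ij}(S),\qquad\forall i\in X,\ S\subseteq X\setminus\{i\}.\]}

For a rational $L$, let $C(L)$ be the set of dual feasible points with $\sum_iw_i\le L$. As in \cite{tang}, we run the ellipsoid method on $C(L)$ with an incomplete test. A query $(z,w)$ is handled as follows.
\begin{itemize}
\item If it violates $\sum_iw_i\le L$, or the constraint of some agent and one of her prefix sets, we return the violated inequality. The constraint for $S=\emptyset$ is $w_i\ge0$.
\item Otherwise we \emph{accept} $(z,w)$ and stop the run, although the point may lie outside $C(L)$.
\end{itemize}
We show that an accepted point bounds $OPT$ from above, and that a run without acceptance produces a good exchange.

\paragraph{Bounding the optimum from an accepted point.} Put
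\[\eta=\frac1{1+\ln n},\qquad \Gamma'=\frac{\ln(n/\eta)}{1-\eta}=\ln n+\ln(1+\ln n)+1+\frac{\ln(1+\ln n)}{\ln n}.\]
The last fraction is below $4/5$ for $n\ge2$, so $\Gamma'\le\Gamma_n-1/5$.

\begin{lemma}\label{lem:round}
If $(z,w)$ is accepted, then there is a vector $\bar z$ such that $(\bar z,\kappa\Gamma'w)$ is feasible for \textbf{Dual of P.0}. Hence $OPT\le\kappa\Gamma'L$.
\end{lemma}
\begin{proof}
Write $Q_{ij}=1+z_i-z_j$. For every $\tau>0$, the constraint of the prefix set $T_i(\tau)$ gives
\begin{equation}\label{eq:prefix}
w_i\ge\sum_jQ_{ij}\,h_{ij}(T_i(\tau))\ge\tau\,u_i(T_i(\tau)).
\end{equation}

Draw $\sigma$ uniformly from $[0,1)$ and let $b_i=\lfloor\sigma+z_i/(1-\eta)\rfloor$. Let $y_i\in\{0,\dots,n-1\}$ be the number of distinct values in $\{b_j:j\in X\}$ that are smaller than $b_i$, and set $\bar z_i=\E[y_i]$. Define $\psi(t)=\min\{n,\max\{0,1+t\}\}$. If $b_i<b_j$, then $1+y_i-y_j\le0$. If $b_i\ge b_j$, then $y_i-y_j\le\min\{n-1,b_i-b_j\}$. In both cases
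\[1+y_i-y_j\le\psi(b_i-b_j).\]

The random integer $b_i-b_j$ has mean $(z_i-z_j)/(1-\eta)$ and always equals the floor or the ceiling of that mean. Since $\psi$ is affine between consecutive integers, taking expectations gives, for $j\ne i$,
\begin{align*}
1+\bar z_i-\bar z_j&\le\psi\Big(\frac{z_i-z_j}{1-\eta}\Big)=\min\Big\{n,\frac{\max\{0,Q_{ij}-\eta\}}{1-\eta}\Big\}\\
&\le\frac1{1-\eta}\int_\eta^n\mathbf{1}[j\in T_i(\tau)]\,d\tau,
\end{align*}
where the last step uses $(1-\eta)n\le n-\eta$. Now fix any set $S$, multiply by $h_{ij}(S)\ge0$ and sum over $j$. By (\ref{eq:bounded}) and then (\ref{eq:prefix}),
\[
\sum_j(1+\bar z_i-\bar z_j)h_{ij}(S)\le\frac{\kappa}{1-\eta}\int_\eta^nu_i(T_i(\tau))\,d\tau\le\frac{\kappa w_i}{1-\eta}\int_\eta^n\frac{d\tau}\tau=\kappa\Gamma'w_i.
\]
This is dual feasibility, and the bound on $OPT$ follows by weak duality.\qed
\end{proof}

\paragraph{Recovering an exchange when no point is accepted.} We use the following form of the ellipsoid method \cite[Theorem 6.4.1]{gls}. Given a separation oracle for a rational polyhedron and a bound on the encoding length of its inequalities, the method finds a point of the polyhedron or declares it empty, in polynomial time. If it outputs a point, we submit that point to our test as well.

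Suppose that nothing is accepted, and let $C'$ be the polyhedron defined by the inequalities we returned. Every answer was valid for $C'$ and violated by its query, so the run is a correct run on $C'$. It cannot have output a point, because that point would have been cut off. Hence $C'$ is empty. Let $\mathcal F'$ be the polynomially many pairs $(i,S)$ whose constraints were returned.

\lpbox{\textbf{Poly-sized P.0}\quad $\max_{x\ge0}W(x)$\\
\textbf{subject to:} the constraints of \textbf{P.0}, with $x_{iS}=0$ for all $(i,S)\notin\mathcal F'$.}

This program is bounded, and $x=0$ is feasible. Since $C'$ is empty, its dual has no solution of value at most $L$. Solving it therefore gives an exactly balanced exchange of welfare greater than $L$.

\paragraph{Searching for $L$.} We maintain numbers $L^-\le L^+$ such that we hold a feasible solution of welfare at least $L^-$, and $OPT\le\kappa\Gamma'L^+$. Initially $L^-=0$ and $L^+=\sum_iu_i(X\setminus\{i\})$. By the two preceding paragraphs, a run at the midpoint lets us move one endpoint there.

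A basic optimal solution of \textbf{P.0} has at most $2n$ nonzero variables. By Cramer's rule, either $OPT=0$ or $OPT\ge2^{-K}$ for a known polynomial $K$ in $n$ and $\varphi$. The first case is trivial. In the second, polynomially many runs make $L^+-L^-\le2^{-K}/(5\kappa\Gamma_n^2)$. Since $\Gamma'\le\Gamma_n-1/5$, we then have
\[L^-\ge\frac{OPT}{\kappa\Gamma'}-\frac{OPT}{5\kappa\Gamma_n^2}\ge\frac{OPT}{\kappa\Gamma_n}.\]
This completes the proof of Theorem \ref{thm:alg}.

\medskip\noindent\textbf{Remark:} Exact balance presupposes exact shares. If Shapley values are estimated by averaging over sampled orders, the estimates are still nonnegative and still sum to $u_i(S)$. Inequality (\ref{eq:prefix}) needs nothing more. The welfare guarantee thus survives, and the only imbalance is that caused by the estimation error.

\section{Hardness of Approximation for \textbf{P.0}}\label{sec:hard}
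We now show that the leading term of $\Gamma_n$ cannot be improved.

\begin{theorem}\label{thm:hard}
For every constant $\epsilon\in(0,1)$, it is NP-hard to approximate \textbf{P.0} within a factor $(1-\epsilon)\ln n$. This holds for explicitly given coverage utilities with values in $[0,1]$ and Shapley sharing, even if the output is only required to satisfy $|d_i(x)|\le n^{-3}$ in place of exact balance.
\end{theorem}

We reduce from 3SAT in three steps. Throughout, $N$ is the size of the formula and is assumed to be large, and
\[\lambda=\lceil\log_2N\rceil,\qquad\delta=\lambda^{-3}.\]

\paragraph{From formulas to tests.} A \emph{test} on a set $I$ of items is a pair $(H,B)$ of subsets of $I$. A set $Y\subseteq I$ \emph{passes} the test if $Y\cap H\ne\emptyset$ and $Y\cap B=\emptyset$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:tests}
A formula can be transformed in polynomial time into a set $I$ and a list $\mathcal T$ of tests, all with $|H|,|B|\le q$ for some $q=2^{O(\sqrt\lambda)}$, such that the following hold. If the formula is satisfiable, some set passes at least a $1-2/\lambda$ fraction of the tests. Otherwise, every set passes at most a $2\delta$ fraction of them.
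\end{lemma}

\paragraph{From tests to priced shares.} Consider a coverage function on a set $J$ of \emph{providers}, with Shapley shares $h_j(S)$, and give each provider a price $r(j)$. Define
\[\Rev(S)=\sum_{j\in S}r(j)h_j(S).\]
Each element contributes its weight times the average price of the members of $S$ that cover it, or zero if there are none. For prices $r_1<\dots<r_m$, let
\begin{equation}\label{eq:Lambda}
\Lambda=1+\sum_{\ell=1}^{m-1}\Big(1-\frac{r_\ell}{r_{\ell+1}}\Big).
\end{equation}

\begin{lemma}\label{lem:gap}
There is an absolute constant $c$ with the following property. Let $r_1<\dots<r_m$ and $s$ be positive integers, computable in time polynomial in $N$, such that $m=O(\lambda)$, $s=O(\log\lambda)$, and
\begin{equation}\label{eq:far}
r_{\ell'}\le\delta r_\ell\qquad\text{whenever }\ell-\ell'>s.
\end{equation}
Then a formula can be transformed in polynomial time into a coverage function of total weight $1/r_1$ on at most $N^c$ providers, with prices in $\{r_1,\dots,r_m\}$, such that:
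\begin{itemize}
\item if the formula is satisfiable, then $\max_S\Rev(S)\ge(1-2/\lambda)\Lambda$;
\item otherwise, $\max_S\Rev(S)\le1+o(1)$.
\end{itemize}
\end{lemma}

The construction has one level for each price. Choosing an item of $B$ at some level should spoil the test $(H,B)$ at all higher levels, by taking the credit for it at a low price. Shapley sharing gives cheap providers no priority, so we make them outnumber the expensive ones.

\begin{proof}
Take $I$, $\mathcal T$ and $q$ from Lemma \ref{lem:tests}. Let $D=2q\lambda^6$, and let $A=\{0,\dots,D^{2s+1}-1\}$ be a set of \emph{addresses}. For $0\le g\le2s+1$, partition $A$ into intervals of length $D^g$, and let $A_g(a)$ be the interval that contains $a$. Define $\rho(g)=g$ for $g\le s$ and $\rho(g)=2s+1$ for $g>s$. Let $\omega_\ell=1/r_\ell-1/r_{\ell+1}$ for $\ell<m$, and $\omega_m=1/r_m$. Then
\begin{equation}\label{eq:weights}
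\omega_\ell r_\ell\le1,\qquad\sum_{\ell\ge k}\omega_\ell=\frac1{r_k},\qquad\sum_\ell\omega_\ell r_\ell=\Lambda.
\end{equation}

The providers are the triples $(\ell,y,a)\in[m]\times I\times A$. Such a provider has \emph{level} $\ell$ and price $r_\ell$. For every level $\ell$, test $t=(H,B)$ and address $a$, there is an element $(\ell,t,a)$ of weight $\omega_\ell/(|\mathcal T||A|)$. It is covered by
\begin{itemize}
\item the providers $(\ell,y,a)$ with $y\in H$, and
\item the providers $(\ell',y,a')$ with $\ell'<\ell$, $y\in B$ and $a'\in A_{\rho(\ell-\ell')}(a)$.
\end{itemize}
We have $m|A|=2^{O(\sqrt\lambda\log\lambda)}=N^{o(1)}$. So the construction has polynomial size, and the number of providers is at most $N|I|\le N^c$ for large $N$.

\smallskip\emph{Satisfiable formulas.} Let $Y$ pass at least a $1-2/\lambda$ fraction of the tests, and take $S=[m]\times Y\times A$. If $Y$ passes $t$, then $S$ covers $(\ell,t,a)$, and does so only with providers of level $\ell$. By (\ref{eq:weights}), $\Rev(S)\ge(1-2/\lambda)\Lambda$.

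\smallskip\emph{Unsatisfiable formulas.} Fix any set $S$ of providers and let $Y_{\ell,a}=\{y:(\ell,y,a)\in S\}$. Draw a test $t=(H,B)$ and an address $a$ independently and uniformly. Let $\bar r_\ell\le r_\ell$ be the average price of the members of $S$ that cover $(\ell,t,a)$, or zero if there are none. Then $\Rev(S)=\E[Z]$, where $Z=\sum_\ell\omega_\ell\bar r_\ell$. By (\ref{eq:weights}), $Z\le m$ always.

Let $C_\ell=\{a'\in A:Y_{\ell,a'}\cap B\ne\emptyset\}$. Call $(t,a)$ \emph{typical} if, for all $\ell$ and all $0\le g<g'\le2s+1$,
\begin{equation}\label{eq:typical}
A_g(a)\cap C_\ell\ne\emptyset\quad\Longrightarrow\quad|A_{g'}(a)\cap C_\ell|\ge\delta D^{g'-g}.
\end{equation}
If an interval of length $D^{g'}$ contains fewer than $\delta D^{g'-g}$ points of $C_\ell$, then less than a $\delta$ fraction of its $D^{g'-g}$ subintervals of length $D^g$ meet $C_\ell$. Thus, for fixed $t,\ell,g,g'$, condition (\ref{eq:typical}) fails with probability at most $\delta$. It follows that $(t,a)$ is atypical with probability at most $m(2s+2)^2\delta$.

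Fix a typical pair. Let $k$ be the smallest level for which
\begin{equation}\label{eq:witness}
A_{k-\ell_0}(a)\cap C_{\ell_0}\ne\emptyset\qquad\text{for some level $\ell_0$ with }0\le k-\ell_0\le s,
\end{equation}
and let $k=m+1$ if there is no such level. We bound $\bar r_\ell$ in three cases.

\emph{Case $\ell<k$.} By the minimality of $k$, the set $Y_{\ell,a}$ avoids $B$, and no member of $S$ with level in $[\ell-s,\ell-1]$ covers $(\ell,t,a)$. If $Y_{\ell,a}$ does not pass $t$, then it avoids $H$ too. All members of $S$ that cover the element then have level below $\ell-s$. By (\ref{eq:far}), either $Y_{\ell,a}$ passes $t$ or $\bar r_\ell\le\delta r_\ell$.

\emph{Case $\ell=k$.} Here $\bar r_\ell\le r_k$.

\emph{Case $\ell>k$.} Let $b=\min\{s,\ell-k-1\}$. Call a provider that covers $(\ell,t,a)$ \emph{expensive} if its level is at least $\ell-b$. There are at most $q(1+D+\dots+D^b)\le2qD^b$ expensive providers. Every other covering provider has level at most $k$ or below $\ell-s$, so its price is at most $r_k+\delta r_\ell$.

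Take $\ell_0$ from (\ref{eq:witness}), and put $g=k-\ell_0$ and $g'=\rho(\ell-\ell_0)$. If $\ell-\ell_0\le s$, then $g'-g=\ell-k$. Otherwise $g'-g\ge s+1$. In either case $g'-g\ge b+1$. By (\ref{eq:typical}), at least $\delta D^{b+1}$ members of $S$ of level $\ell_0$ cover $(\ell,t,a)$. Among the members of $S$ that cover it, the fraction of expensive ones is therefore at most $2q/(\delta D)=\delta$. Hence $\bar r_\ell\le r_k+2\delta r_\ell$.

\smallskip Summing the three cases and using (\ref{eq:weights}), every typical pair satisfies
\[Z\le1+2\delta m+|\{\ell:Y_{\ell,a}\text{ passes }t\}|.\]
The set $Y_{\ell,a}$ does not depend on $t$. By Lemma \ref{lem:tests}, the last term has expectation at most $2\delta m$. Adding the contribution of the atypical pairs gives
\[\Rev(S)\le1+4\delta m+m^2(2s+2)^2\delta=1+O\big((\log\lambda)^2/\lambda\big),\]
as required.\qed
\end{proof}

\paragraph{From priced shares to an exchange.} An exchange has no prices, but one unit of utility sent around a cycle of $r$ agents creates welfare $r$. We use this to finish the proof of Theorem \ref{thm:hard}.

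Fix a rational $\xi\in(0,\epsilon/4]$. Let $r_1=\lceil1/\xi\rceil$ and $r_{\ell+1}=\lceil(1+\xi)r_\ell\rceil$, and stop at the first $m$ with $r_m\ge N^c$. Consecutive prices have ratio between $1+\xi$ and $1+2\xi$. So $m=O(\lambda)$, and (\ref{eq:far}) holds with $s=\lceil\ln(1/\delta)/\ln(1+\xi)\rceil=O(\log\lambda)$. Since $1-1/v\ge(\ln v)/v$ for $v\ge1$,
\begin{equation}\label{eq:ladder}
\Lambda\ge\frac{\ln(r_m/r_1)}{1+2\xi}.
\end{equation}

Let $u$ be the coverage function on $J$ given by Lemma \ref{lem:gap}. The agents are the providers in $J$, a hub $p_0$, and relays $p_1,\dots,p_{r_m-2}$. Thus $r_m\le n\le2r_m$. Their utilities are
\[u_{p_0}(S)=u(S\cap J),\qquad u_{p_k}(S)=\mathbf 1[p_{k-1}\in S],\qquad u_j(S)=\mathbf 1[p_{r(j)-2}\in S],\]
for $k\ge1$ and $j\in J$. All of these are coverage functions with values in $[0,1]$.

Given $S\subseteq J$, give the hub the set $S$ with probability one. Give provider $j$ the set $\{p_{r(j)-2}\}$ with probability $h_j(S)$. Give relay $p_k$ the set $\{p_{k-1}\}$ with probability $\sum_{j:\,r(j)\ge k+2}h_j(S)\le1$. The resulting flow is the sum, over $j$, of $h_j(S)$ units on the cycle $p_0,p_1,\dots,p_{r(j)-2},j,p_0$, which has $r(j)$ arcs. So the exchange is balanced and has welfare $\Rev(S)$. If the formula is satisfiable, Lemma \ref{lem:gap} and (\ref{eq:ladder}) give
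\[OPT\ge(1-o(1))\frac{\ln n}{1+2\xi}.\]

Conversely, let $x$ be any assignment of lotteries with $|d_i(x)|\le n^{-3}$ for all $i$. Set $z_{p_k}=-k$ for $k\ge0$, and $z_j=1-r(j)$ for $j\in J$. In (\ref{eq:identity}), the only possible flow into a relay or a provider has coefficient $0$, and the flow from $j\in J$ into the hub has coefficient $r(j)$. Since $|z_i|\le n$ for all $i$,
\[W(x)\le\sum_Sx_{p_0S}\Rev(S\cap J)+n\sum_i|d_i(x)|\le\max_S\Rev(S)+\frac1n.\]
If the formula is unsatisfiable, this is $1+o(1)$. If it is satisfiable, an algorithm with ratio $(1-\epsilon)\ln n$ returns welfare at least $(1-o(1))/((1-\epsilon)(1+2\xi))$, which tends to a constant greater than one. Such an algorithm therefore decides 3SAT, and Theorem \ref{thm:hard} follows.

\section{Applications}
We give one further use of the algorithm and one of the hardness construction.

\subsection{Data Exchange with Non-submodular Utilities}
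Data sets can be complementary, for instance when they hold different features of the same population. Suppose that complementarity is limited, in the sense that
\begin{equation}\label{eq:weak}
u_i(S\cup\{j\})-u_i(S)\le\kappa\big(u_i(S'\cup\{j\})-u_i(S')\big)\qquad\text{for }S'\subseteq S,\ j\notin S.
\end{equation}
A uniformly random order of $S$ induces one of $S\cap T$. So Shapley shares satisfy $h_{ij}(S)\le\kappa h_{ij}(S\cap T)$ for $j\in S\cap T$, and summing over $j$ gives (\ref{eq:bounded}).

As a second example, let $u_i$ be an XOS function, that is, a maximum of additive functions with nonnegative coefficients. Credit each $j\in S$ with its coefficient in one additive function that attains the maximum at $S$. That function is at most $u_i(T)$ on $T$, so this rule is $1$-bounded. Theorem \ref{thm:alg} now gives the following.

\begin{proposition}
\textbf{P.0} has a feasible $\kappa\Gamma_n$-approximation for monotone utilities satisfying (\ref{eq:weak}) with Shapley sharing. It has a feasible $\Gamma_n$-approximation for XOS utilities with the sharing rule above.
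\end{proposition}

\subsection{Assortment Planning with a Fixed List of Prices}
In assortment planning, a seller chooses which products to offer so as to maximize expected revenue. Suppose that the prices take the values $r_1<\dots<r_m$. Berbeglia and Joret \cite{berbeglia} showed that, in every random utility model, offering all products above the best price threshold earns at least a $1/\Lambda$ fraction of the optimum. Here $\Lambda\le\min\{m,1+\ln(r_m/r_1)\}$ is defined in (\ref{eq:Lambda}). This simple rule turns out to be optimal among efficient algorithms.

\begin{proposition}
Fix positive integer prices $r_1<\dots<r_m$ with $m\ge2$, and a constant $1\le\alpha<\Lambda$. Assortment planning with these prices is NP-hard to approximate within a factor $\alpha$, even under an explicit mixture of multinomial logit models.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:gap} with $s=m$, so that (\ref{eq:far}) is vacuous. The providers become products. Each element becomes a customer type, whose probability is $r_1$ times its weight. This type has preference weight $1$ for the products covering the element, $0$ for the other products, and $1/N$ for buying nothing. The expected revenue of $S$ then lies between $r_1\Rev(S)/(1+1/N)$ and $r_1\Rev(S)$. The gap between the two cases of the lemma tends to $\Lambda$.\qed
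\end{proof}

\section{Discussion on Other Variants of Balance}
The algorithm of Section \ref{sec:alg} adapts to other balance requirements once Lemma \ref{lem:round} is replaced. In both variants below, $x=0$ is feasible, and the recovery of a primal solution and the search for $L$ proceed as before. The sharing rule is again $\kappa$-bounded.

\subsection{Balance within Tolerances $\gamma_i$}
Suppose that agent $i$ is allowed an imbalance of up to $\gamma_i\ge0$.

\lpbox{\textbf{P.A}\quad$\max_{x\ge0}W(x)$\\
\textbf{subject to:} $|d_i(x)|\le\gamma_i$ and $\sum_Sx_{iS}\le1$, $\forall i\in X$.}

\begin{proposition}
\textbf{P.A} has a feasible polynomial-time $\kappa\Gamma_{n+1}$-approximation.
\end{proposition}
\begin{proof}
The dual has the same constraints as before, and its objective is $\sum_iw_i+\sum_i\gamma_i|z_i|$. Given an accepted point, add a dummy index $0$ with $z_0=0$. Carry out the rounding of Lemma \ref{lem:round} with $n+1$ in place of $n$, also in $\eta$ and $\Gamma'$, and set $\bar z_i=\E[y_i-y_0]$. Subtracting $y_0$ changes no differences, so $(\bar z,\kappa\Gamma'w)$ is dual feasible. Moreover,
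\[|\bar z_i|\le\E|b_i-b_0|=\frac{|z_i|}{1-\eta}\le\kappa\Gamma'|z_i|.\]
So the dual objective grows by a factor of at most $\kappa\Gamma'$.\qed
\end{proof}

\subsection{Pairwise Balance}
The instances of Section \ref{sec:hard} rely on long trading cycles. If every two agents must be in balance with each other, the logarithm disappears.

\lpbox{\textbf{P.B}\quad$\max_{x\ge0}W(x)$\\
\textbf{subject to:} $F_{ij}(x)=F_{ji}(x)$ and $\sum_Sx_{iS}\le1$, $\forall i,j\in X$.}

\begin{proposition}
For every constant $\epsilon>0$, \textbf{P.B} has a feasible polynomial-time $(2\kappa+\epsilon)$-approximation.
\end{proposition}
\begin{proof}
The dual minimizes $\sum_iw_i$ over $w\ge0$ and antisymmetric matrices $(z_{ij})$, subject to $w_i\ge\sum_j(1+z_{ij})h_{ij}(S)$. For agent $i$ we test only the set $T_i=\{j\ne i:z_{ij}\ge0\}$. An accepted point has $u_i(T_i)\le w_i$. The matrix $\bar z_{ij}=\mathrm{sign}(z_{ij})$ is antisymmetric, and by (\ref{eq:bounded}) every $S$ satisfies
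\[\sum_j(1+\bar z_{ij})h_{ij}(S)\le2\sum_{j\in T_i}h_{ij}(S)\le2\kappa w_i.\]
So $(\bar z,2\kappa w)$ is dual feasible. The search for $L$ accounts for the $\epsilon$.\qed
\end{proof}

\section{Conclusion}
Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time approximation ratio for balanced data exchange with submodular utilities and Shapley sharing is $(1\pm o(1))\ln n$. This ratio is attained with exact balance, by an ellipsoid algorithm that tests only prefix sets. We have not determined the lower-order terms of the threshold, nor whether the factor $2$ for pairwise balance is optimal.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:tests}}
A \emph{label cover} instance consists of a bipartite multigraph $(V,V',E)$, alphabets $\Sigma$ and $\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ satisfies $e=(v,v')$ if $\pi_e(\sigma(v))=\sigma(v')$. The \emph{value} of the instance is the largest fraction of edges that a labeling satisfies. We use two published results.
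\begin{itemize}
\item (Moshkovitz and Raz \cite{mr}.) For every $\zeta=\zeta(N)>0$, a formula of size $N$ reduces to a label cover instance with $N^{1+o(1)}\mathrm{poly}(1/\zeta)$ vertices and edges, and with alphabets of size at most $2^{\mathrm{poly}(1/\zeta)}$. The running time is polynomial in these quantities. The value is $1$ if the formula is satisfiable, and at most $\zeta$ otherwise.
\item (Dinur and Steurer \cite{ds}.) If an instance has value at most $\zeta\le1$, then its $k$-fold parallel repetition has value at most $(2\sqrt\zeta/(1+\zeta))^{k/2}\le(4\zeta)^{k/4}$. Repetition preserves value $1$ and raises the sizes of the graph and of the alphabets to the power $k$.
\end{itemize}
Take $\zeta=\lambda^{-b}$, where the constant $b>0$ is small enough that the alphabets have size $2^{O(\sqrt\lambda)}$, and repeat $\lceil48/b\rceil$ times. The result has polynomial size and alphabets of size $2^{O(\sqrt\lambda)}$. Its value is $1$ if the formula is satisfiable, and at most $\lambda^{-11}$ otherwise.

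\paragraph{Constructing the tests.} Let $I=V\times\Sigma$ and $M=\lambda^4$. Choose a prime $p\ge\max\{|E|,|\Sigma'|,M\}$ of polynomial magnitude, and identify $\Sigma'$ with a subset of $\{0,\dots,p-1\}$. There is one test for each tuple
\[(e,\alpha_1,\alpha_2,\alpha_3,\alpha_4,i)\in E\times\{0,\dots,p-1\}^4\times[M].\]
Let $v'$ be the endpoint of $e$ in $V'$, let $\Delta$ be its degree, and number its edges $0,\dots,\Delta-1$. For $k\in[M]$, let $e_k=(v_k,v')$ be the edge with number $((\alpha_1+\alpha_2k)\bmod p)\bmod\Delta$. Define
\begin{align*}
R&=\{\beta\in\Sigma':(\alpha_3+\alpha_4\beta)\bmod p<\lceil p/\lambda\rceil\},\\
H&=\{v_i\}\times\Sigma,\\
B&=\{(v_k,a):k\in[M],\ a\in\Sigma,\ \pi_{e_k}(a)\text{ is undefined or lies in }R\}.
\end{align*}
The number of tests is polynomial, and $|H|,|B|\le q:=M|\Sigma|=2^{O(\sqrt\lambda)}$.

Consider a uniformly random tuple. Given $v'$, the edges $e_1,\dots,e_M$ are pairwise independent, and each equals any fixed edge at $v'$ with probability at most $\lceil p/\Delta\rceil/p\le2/\Delta$. The events $\beta\in R$ are pairwise independent, and their common probability lies in $[1/\lambda,2/\lambda]$. The sequence of edges, the set $R$ and the index $i$ are mutually independent.

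\paragraph{Satisfiable formulas.} Let $\sigma$ satisfy every edge, and let $Y=\{(v,\sigma(v)):v\in V\}$. This set always meets $H$. It meets $B$ only if $\sigma(v')\in R$, which has probability at most $2/\lambda$.

\paragraph{Unsatisfiable formulas.} Fix $Y\subseteq I$. Call $v\in V$ \emph{active} if $Y$ meets $\{v\}\times\Sigma$. For each active $v$ choose $\sigma(v)$ with $(v,\sigma(v))\in Y$, and label the rest of $V$ arbitrarily. Write $\beta_k=\pi_{e_k}(\sigma(v_k))$. A \emph{collision} is a pair $k\ne k'$ such that $\beta_k$ and $\beta_{k'}$ are defined and equal.

Let $\mu(v')$ be the largest fraction of the edges at $v'$ that one label of $v'$ satisfies together with $\sigma$. Since $v'$ is drawn in proportion to its degree, $\E[\mu(v')]\le\lambda^{-11}$. Given $v'$ and $e_k$, another index $k'$ collides with $k$ with probability at most $2\mu(v')$. So a collision occurs with probability at most $\binom M2\cdot2\lambda^{-11}\le\delta$.

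Now condition on a sequence of edges with no collision, and let $K$ be the number of indices $k$ for which $v_k$ is active. For $Y$ to pass, two things must happen. First, $v_i$ must be active, which has probability $K/M$; so we may assume $K\ge1$. Second, the $K$ labels $\beta_k$ of the active indices must all be defined and lie outside $R$. If they are defined, they are distinct. The number of them in $R$ then has mean at least $K/\lambda$ and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $\lambda/K$. The two events are independent, so $Y$ passes with conditional probability at most $\lambda/M=\delta$. In total, $Y$ passes with probability at most $2\delta$.\qed

\end{document}
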